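# The Price of a Cache: Thompson Sampling for Contextual Bandits from Per-Arm Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling with a prior-data fitted network is expensive unless the fitted network is cached. PFN-TS refreshes an arm's cache when that arm's own pull count reaches the next point of a geometric grid, so every cache holds a constant fraction of its arm's data. We ask what this rule costs when the cached posteriors are sampled exactly, and find that it changes the regret exponent. With $K$ arms, i.i.d. contexts and product priors of complexity $d$, the worst-case Bayesian regret is $\Theta((Kd)^{1/3}T^{2/3})$, compared with $O(\sqrt{KdT})$ without caching. The exponent $2/3$ already occurs for one fixed prior of finite entropy. We determine the rate for all polynomial grids, and show that an arbitrary grid preserves the square-root bound if and only if its gap at count $n$ is $O(\sqrt n)$. Finally, we restore $O(\sqrt{KdT})$ regret on the geometric grid, with no extra model fits, by sometimes sampling from older caches.

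## 1 Introduction

Thompson sampling (TS) has a guarantee that holds for every prior: its Bayesian regret over $T$ rounds with $K$ arms is $O(\sqrt{KT\gamma_T})$, where $\gamma_T$ is the maximum information gain [2, 3]. This generality matters for prior-data fitted networks (PFNs) [4], whose priors are too broad for a model-specific analysis. The guarantee assumes that the posterior is updated after every reward.

PFN-TS, introduced by Tan et al. [1], updates much less often. Under its disjoint encoding each arm has its own model, which is refitted only when the arm's sample size has grown by a fixed factor. Their regret bound places the effect of this delay inside a sampler-error term that is not quantified. One would expect the effect to be a constant factor. Without contexts, keeping half of an arm's data widens its confidence interval by only $\sqrt2$, and per-arm geometric schedules go back at least to UCB2 [5].

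We show that this expectation fails when there are contexts, even i.i.d. ones. An arm can collect a large count in one region of the context space and then be ruled out there. Its next refresh must be paid for with pulls in other regions, where the stale posterior keeps repeating the same mistakes. To isolate this effect, we give the algorithm exact samples from its cached posteriors. We determine its worst-case regret up to constants (Theorem 1), exhibit the loss for a fixed prior (Theorem 2), characterize the grids that avoid it (Theorem 3), and remove it using caches that PFN-TS already stores (Theorem 4).

## 2 Posterior Snapshots on a Grid

### 2.1 Problem setup

We use the disjoint-arm model of [1]. There are $K\ge2$ arms. Arm $a$ has a conditional reward law $\pi_a(\cdot\mid x)$ on $[0,1]$, and $\pi=(\pi_a)_a$ is drawn from a product prior $\Pi=\bigotimes_a\Pi_a$. The reward laws have densities with respect to a common measure. Contexts $X_t$ are i.i.d. from a fixed law $\mu$, independently of $\pi$.

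Write $f(x,a)$ for the mean reward and $A^*(x)$ for the best arm, with ties going to the smallest index. The learner plays $A_t$, and $\mathcal H_t$ is the full history after round $t$. The Bayesian regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big[f(X_t,A^*(X_t))-f(X_t,A_t)\big].$$

Let $\bar m_t=\mathbb E[f\mid\mathcal H_{t-1}]$ be the predictive mean of an exact, fully updated PFN. We measure the complexity of the prior by its cumulative prediction error or by its information gain:
$$\mathcal E_T=\sup\sum_{t=1}^T\mathbb E\big[(f-\bar m_t)^2(X_t,A_t)\big],\qquad \gamma_T=\sup I(f;\mathcal H_T).$$
Both suprema are over all policies. Pinsker's inequality and the chain rule give $\mathcal E_T\le\gamma_T/2$. For a discrete prior, $\gamma_T$ is at most the entropy $\mathrm{Ent}(\Pi)$. For fully updated TS, the information-ratio argument [2, 3] gives
$$\mathrm{Reg}_T\le\sqrt{KT\mathcal E_T}\le\sqrt{KT\gamma_T/2}.\tag{1}$$

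### 2.2 Grids and snapshots

A *grid* is an infinite set $G=\{t_0<t_1<\cdots\}$ of positive integers. The *gap after* $t_j$ is $t_{j+1}-t_j$. For $0<\beta\le1$, call $G$ *$(\beta,L)$-regular* if
$$t_0\le L\qquad\text{and}\qquad t_j^\beta/L\le t_{j+1}-t_j\le Lt_j^\beta\quad\text{for all }j.$$
PFN-TS uses $t_0=2$ and $t_{j+1}=\max(t_j+1,\lfloor bt_j\rfloor)$ with $b>1$. This grid is $(1,L)$-regular for an $L$ depending on $b$.

Let $N_a(t)$ be the number of pulls of arm $a$ in the first $t$ rounds. In round $t$, the *snapshot* of arm $a$ consists of its first $y$ observations, where $y$ is the largest element of $G\cup\{0\}$ not exceeding $N_a(t-1)$. Rewards in a snapshot are *visible*, and the others are *hidden*. Let $\mathcal G_t$ be generated by the visible rewards together with all contexts and actions before round $t$. These $\sigma$-fields increase with $t$.

A policy is *cached* if it draws $A_t\sim q_t(\cdot\mid X_t)$ with fresh randomness, where $q_t$ is $\mathcal G_t$-measurable. Under such a policy, the likelihood of the data generating $\mathcal G_t$ is the likelihood of the visible rewards times a factor free of $\pi$. Hence the posterior given $\mathcal G_t$ is the product of the posteriors computed from the $K$ snapshots. By the same factorization, $\bar m_t(\cdot,a)$ depends only on the observations of arm $a$ before round $t$.

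## 3 Thompson Sampling from Snapshots

**Exact sampling.** *Snapshot TS* draws each arm's reward function from its snapshot posterior and plays the best arm at $X_t$. Equivalently, it is the cached policy with $q_t=p_t$, where
$$p_t(a\mid x)=\mathbb P\big(A^*(x)=a\mid\mathcal G_t\big).$$
This is disjoint PFN-TS with the network error and the Gaussian approximation error removed. We omit its fixed warm-up.

**Replay.** Let $\hat p_t(\cdot\mid x)$ be any action distribution computed from the snapshots of round $t$, such as $p_t$ or the PFN-TS sampler. Its *replay version* is the cached policy
$$q_1=\hat p_1,\qquad q_t=\frac34\,\hat p_t+\frac1{4(t-1)}\sum_{s<t}q_s\quad(t\ge2).\tag{2}$$
Thus $q_t$ is a mixture of $\hat p_1,\dots,\hat p_t$ with deterministic weights. To sample from it, draw an index $s$ from those weights and apply the sampler to $X_t$ using the snapshots of round $s$. PFN-TS keeps all earlier snapshots for its variance estimator, so replay needs no new fits and only one sampler call per round.

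**Related work.** The closest results concern batched TS. Karbasi et al. [6] end a batch when some arm's count doubles, and Kalkanlı and Özgür [7] use a related adaptive rule. Both obtain square-root regret up to logarithms, with Beta or Gaussian priors. Both refresh *every* arm at the end of a batch, whereas PFN-TS refreshes only the arm that reached a grid point. Other algorithms achieve near-optimal regret with few updates by tracking determinants [8] or by following a schedule in global time [9, 10]. We know of no earlier lower bound for per-arm refreshing with i.i.d. contexts.

Our upper bounds combine the information-ratio argument with inverse propensity weights, which Qin and Russo [11] used to analyze TS under delays in a Gaussian linear model. Mixing past policies to maintain coverage is familiar from reinforcement learning [12]. Here its purpose is to keep pull counts growing. One ingredient of our lower bound is a form of linear secret sharing [13].

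## 4 Bayesian Regret of Snapshot Sampling

### 4.1 The cost of per-arm refreshing

We consider complexity bounds $d\ge K$, which allow at least one unknown per arm. The condition $T\ge Kd$ below is the range in which $\sqrt{KdT}\le T$.

**Theorem 1 (Worst-case regret).** *Let $G$ be $(\beta,L)$-regular, $d\ge K\ge2$ and $T\ge Kd$. Snapshot TS satisfies*
$$\sup_{(\mu,\Pi):\ \mathcal E_T\le d}\mathrm{Reg}_T\ \asymp\ \sqrt{KdT}+K\left(\frac{dT^2}{K^2}\right)^{\beta/(2\beta+1)},$$
*with constants depending only on $\beta$ and $L$. On the PFN-TS grid the supremum is therefore*
$$\Theta\big((Kd)^{1/3}T^{2/3}\big).$$
*The lower bound holds with finitely supported priors of entropy $O(d\log T)$.*

To see where $2/3$ comes from, take two arms, one of them known. On half of the context space, the unknown arm looks competitive for about $n$ pulls and is then ruled out. The other half consists of about $\sqrt n$ cells, and the arm is good on each cell with probability about $n^{-1/2}$. Most cells are still untested when the first half is ruled out.

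That event can only occur at a refresh, so the next refresh is about $n$ pulls away. The arm is now pulled at rate $n^{-1/2}$, so the wait lasts about $n^{3/2}$ rounds. Almost all of those $n$ pulls are mistakes, which gives regret $n$ at horizon $n^{3/2}$.

The prior in this argument depends on the horizon, whereas a pretrained network has a single prior. The loss persists in that case.

**Theorem 2 (A fixed prior).** *For every $(1,L)$-regular grid there is a two-armed model with $\mathrm{Ent}(\Pi)<\infty$, and a constant $c>0$, such that snapshot TS has $\mathrm{Reg}_T\ge cT^{2/3}/\log^3T$ for all large $T$.*

By (1), fully updated TS has regret $O(\sqrt T)$ in the same model.

### 4.2 Grids that preserve the square-root bound

For regular grids, Theorem 1 places the threshold at $\beta=1/2$, as in the grid of perfect squares. An irregular grid might try to do better, for example by following each long gap with several short ones. It cannot.

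**Theorem 3 (Arbitrary grids).** *For snapshot TS on any grid $G$, the following are equivalent.*

1. *There is a constant $C$ such that $\mathrm{Reg}_T\le C\sqrt{KdT}$ for all models, all $T$ and all $d\ge\max(K,\mathcal E_T)$.*
2. *The gaps satisfy $t_{j+1}-t_j=O(\sqrt{t_j})$.*

*Moreover, if $\mathrm{Reg}_T\le C\sqrt{T(1+\gamma_T)}$ for all two-armed models and all $T$, then $t_{j+1}-t_j=O(t_j^{3/4}\log t_j)$.*

Keeping the first bound in (1) thus requires $\Omega(\sqrt n)$ refreshes in an arm's first $n$ pulls. Even the weaker information-gain bound requires $\Omega(n^{1/4}/\log n)$ of them.

### 4.3 Recovering the bound by replay

The loss can be avoided without changing the grid. Replay continues to pull an arm in the regions where it used to be pulled, and these pulls bring on the overdue refresh.

**Theorem 4 (Replay).** *Let $G$ be $(1,L)$-regular and $d\ge\max(K,\mathcal E_T)$. Run the policy (2), and let $\varepsilon_t=\mathbb E\,\mathrm{TV}\big(\hat p_t(\cdot\mid X_t),p_t(\cdot\mid X_t)\big)$. Then*
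$$\mathrm{Reg}_T\le C_L\left(\sqrt{KdT}+\sum_{t=1}^T(T/t)^{1/4}\varepsilon_t\right),$$
*where $C_L$ depends only on $L$. In particular, the replay version of snapshot TS has regret $O(\sqrt{KdT})$.*

**Remark 1 (Sampler error).** The bound in [1] multiplies the error of round $t$ by $T-t+1$, and measures that error uniformly against fully updated TS. For the replay version, Theorem 4 needs only average accuracy relative to the snapshot posterior. Errors of order $t^{-1/2}$ add only $O(\sqrt T)$ regret. The policy uses neither $T$ nor $d$.

**Remark 2 (Comparison with global refresh times).** Suppose all rewards are made visible after round $v$. For exact sampling, Lemma 5 below bounds the regret of each later round by $\sqrt{Kd/v}$. Refreshing all arms after rounds $1,2,4,\dots$ therefore gives $O(\sqrt{KdT})$. A single refresh at $v=\lceil(Kd)^{1/3}T^{2/3}\rceil$ gives $O((Kd)^{1/3}T^{2/3})$. In the worst case, the entire per-arm geometric schedule does no better than one well-timed refresh, up to constants.

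## 5 Discussion

In a contextual bandit, an arm's pull count is a poor guide to when its posterior needs refreshing.

**Implementation.** Refreshing by global time is the simplest repair. Replay is an alternative when the set of cached prefixes must stay unchanged. We have not optimized the constants or tested either repair empirically.

**Scope.** The lower bounds use constructed priors and concern the exact sampler that PFN-TS approximates. They do not show that the loss occurs under the prior of TabICL or TabPFN. We also do not bound $\varepsilon_t$ for the Gaussian sampler of [1].

**Extensions.** For regular grids, the entropy bound in Theorem 1 shows that the threshold $\beta=1/2$ also holds under information gain. For irregular grids under information gain, Theorem 3 leaves gap exponents between $1/2$ and $3/4$ undecided.

## A Proofs

Throughout, $X\sim\mu$ is independent of everything else and $A^*=A^*(X)$. For a random action distribution $q$, put
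$$r(q)=\mathbb E\Big[f(X,A^*)-\sum_aq(a\mid X)f(X,a)\Big]\ge0.$$
Since contexts are i.i.d., the expected regret in round $t$ is $r(q_t)$. The positive constants $c$ and $C$ may change from line to line.

### A.1 Bounding regret by earlier prediction errors

For $v<t$, let $S_{v,t}$ be the set of arms having a reward from the first $v$ rounds that is still hidden in round $t$. This set is $\mathcal G_t$-measurable. The next lemma holds for any rule under which visibility is determined by past actions and is never revoked.

**Lemma 5.** *Consider a cached policy with $q_s\ge\kappa\hat p_s$ for all $s$, where $\kappa>0$ and $\hat p_s$ is a $\mathcal G_s$-measurable action distribution. Define $\varepsilon_s$ as in Theorem 4. For $1\le v<t\le T$,*
$$r(p_t)\le\sqrt{\frac{K\mathcal E_T}{\kappa v}}+\frac1v\sum_{s\le v}\varepsilon_s+\mathbb E\,p_t(S_{v,t}\mid X).$$

*Proof.* Let $m_t=\mathbb E[f\mid\mathcal G_t]$, and suppress the argument $X$. Conditioning on $(\mathcal G_t,X)$ gives
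$$\mathbb E\sum_ap_t(a)f(a)=\mathbb E\sum_ap_t(a)m_t(a)=\mathbb E\,m_t(A^*).$$
Hence $r(p_t)=\mathbb E(f-m_t)(A^*)$.

Fix $s\le v$ and write $S=S_{v,t}$. Put $\omega(a)=\min\{1,\hat p_s(a)/p_s(a)\}$, with $\omega(a)=0$ if $p_s(a)=0$. Since $|f-m_t|\le1$,
$$r(p_t)\le\mathbb E\big[\omega(A^*)\mathbf 1\{A^*\notin S\}\,|f-m_t|(A^*)\big]+\mathbb E[1-\omega(A^*)]+\mathbb P(A^*\in S).$$
The second term is $\mathbb E\sum_a(p_s(a)-\hat p_s(a))^+=\varepsilon_s$. The third is $\mathbb E\,p_t(S)$. By Cauchy–Schwarz, the square of the first is at most
$$\mathbb E\Bigg[\sum_{a:\,\omega(a)>0}\frac{\mathbf 1\{A^*=a\}\,\omega(a)^2}{q_s(a)}\Bigg]\cdot\mathbb E\Bigg[\sum_{a\notin S}q_s(a)\,(f-m_t)^2(a)\Bigg].$$

In the first factor, conditioning on $(\mathcal G_s,X)$ replaces the indicator by $p_s(a)$. As $p_s\omega\le\hat p_s\le q_s/\kappa$, this factor is at most $K/\kappa$.

In the second factor, condition on $(\mathcal G_t,X)$. If $a\notin S$, every observation of arm $a$ before round $s$ is visible, so $\bar m_s(a)$ is determined by the conditioning. The conditional mean minimizes squared error, so replacing $m_t$ by $\bar m_s$ cannot decrease this factor. It is therefore at most
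$$e_s:=\mathbb E\sum_aq_s(a)(f-\bar m_s)^2(a)=\mathbb E(f-\bar m_s)^2(X_s,A_s).$$

We have shown $r(p_t)\le\sqrt{Ke_s/\kappa}+\varepsilon_s+\mathbb E\,p_t(S)$. Average over $s\le v$, and use Jensen's inequality and $\sum_{s\le v}e_s\le\mathcal E_T$. ∎

We will also use a counting bound. Suppose $t_0\le L$ and $t_{j+1}-t_j\le Lt_j^\beta$ for all $j$. An arm with count $n\ge1$ then reaches a grid point within $Ln^\beta$ further pulls. Hence
$$\#\{t>v:\ A_t=a\in S_{v,t}\}\le L\,N_a(v)^\beta.\tag{3}$$

### A.2 A family of hard priors

Fix $d\ge K\ge2$ and an integer $n\ge2^{12}d$. Put
$$k=K-1,\qquad w=\lceil12\sqrt{dn}\,\rceil,\qquad M=2^{10}w,\qquad u=2^{10}kn,\qquad\rho=\frac d{2kM}.$$
From $12\sqrt{dn}\le w\le13\sqrt{dn}$ we get
$$w\le\frac n4,\qquad 2^{-15}\sqrt{d/n}\le k\rho\le2^{-11},\qquad\rho u=\frac{dn}{2w}\le\frac w{256}.\tag{4}$$

Contexts are uniform on $[0,1]$. Divide the left half into $k$ equal intervals, called *decoys*, and the right half into $M$ equal intervals, called *cells*. Arm $0$ always pays $1/2$. Each arm $a\in\{1,\dots,k\}$ pays as follows.

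- On cell $\ell$ it pays a fixed unknown bit $\xi_{a,\ell}\sim\mathrm{Bernoulli}(\rho)$.
- On every decoy other than the $a$-th it pays $0$.
- On the $a$-th decoy it pays i.i.d. rewards from a law drawn from a timer.

A *timer* is a prior on a reward law, together with a stopping index $J\in\mathbb N\cup\{\infty\}$ of the reward sequence. The posterior probability that the mean exceeds $1/2$ must be at least $1/2$ after fewer than $J$ rewards, and must be zero from the $J$-th reward on. All bits and timers are independent. We draw each decoy's infinite reward sequence in advance, so $J$ is defined regardless of the policy. We use two timers.

**The coarse timer.** With probability $1/2$, every reward equals $1/2+1/(4n)$. Otherwise, each such reward is independently replaced by $0$ with probability $1/n$, which makes the mean less than $1/2$. Let $J$ be the index of the first zero. This is a timer, because nonzero rewards favor the first case.

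The interval $(n/4,n/2]$ contains at least $n/8$ integers. In the second case, $J$ takes each of them with probability at least $1/(2n)$. Thus
$$\mathbb P(n/4<J\le n/2)\ge1/32.\tag{5}$$

**The fine timer.** This timer is needed only for Theorem 3. Put $h=\lceil n/d\rceil$, $n'=n-3w/2$, $\lambda=h/n'$ and $\eta=1/(2\sqrt h)$. We have $\lambda\le1$, since $h\le n/2+1\le5n/8\le n'$.

Draw $\theta$ uniformly from $\mathbb F_2^h$. Each pull produces a blank symbol with probability $1-\lambda$. Otherwise it produces $(Z,\langle\theta,Z\rangle)$ for a fresh uniform $Z\in\mathbb F_2^h$. Let $z_*=(1,0,\dots,0)$. The reward is $1/2+\phi(\text{symbol})$, where $\phi$ is any injective map with
$$\phi(z_*,1)=\eta,\qquad\phi(z_*,0)=-\eta,\qquad|\phi|<\lambda2^{-h}\eta\ \text{ on all other symbols}.$$
The mean exceeds $1/2$ exactly when $\theta_1=1$.

Let $J'$ be the first pull at which the observed vectors $Z$ have $z_*$ in their span. Before $J'$ the bit $\theta_1$ is fair under the posterior, and from $J'$ on it is known. Setting $J=J'$ if $\theta_1=0$, and $J=\infty$ otherwise, therefore defines a timer.

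Let $W$ count the non-blank symbols up to $J'$. A union bound over linear combinations gives $\mathbb P(W\le h-i)\le2^{-i}$. A union bound over hyperplanes gives $\mathbb P(W>h+i)\le2^{-i}$. So $\mathbb P(|W-h|\ge i)\le3\cdot2^{-i}$, which yields $\mathbb E(W-h)^2\le9$ and $\mathbb EW\le h+3$.

Given $W$, the index $J'$ is a sum of $W$ independent geometric variables with mean $1/\lambda$. Hence
$$\mathbb E(J'-n')^2\le\frac{\mathbb EW+\mathbb E(W-h)^2}{\lambda^2}\le\frac{13n^2}{h}\le13dn.$$
Chebyshev's inequality gives $\mathbb P(|J'-n'|>w/2)<1/2$. Since $J'$ is independent of $\theta$,
$$\mathbb P(n-2w\le J\le n-w)\ge1/4.\tag{6}$$

**Complexity.** Under any policy, each bit $\xi_{a,\ell}$ contributes at most $\rho$ to the cumulative prediction error, because one pull reveals it. A timer with entropy $H$ and rewards in an interval of length $\delta$ contributes at most $\delta^2H/2$, by Pinsker's inequality and the chain rule. For both timers this is at most $(\log2)/2$. So for every $T$,
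$$\mathcal E_T\le kM\rho+k/2\le d.$$
The bits have total entropy at most $kM\rho\log(e/\rho)$, and $1/\rho\le2^9n$. Therefore
$$\mathrm{Ent}(\Pi)\le Cd\log n\ \ \text{(coarse)},\qquad\mathrm{Ent}(\Pi)\le C(d\log n+Kn/d)\ \ \text{(fine)}.\tag{7}$$

**Proposition 6.** *Run snapshot TS on any grid $G$ under this prior. There is an absolute constant $c>0$ such that the following hold for all $T$.*

*(a) With either timer, $\mathrm{Reg}_T\ge c\sqrt{d/n}\,\min\{T,Kn\}$.*

*(b) Let $n\in G$ and $g>0$. With coarse timers, suppose the gap after every grid point in $(n/4,n]$ is at least $g$. With fine timers, suppose only that the gap after $n$ is at least $g$. Then*
$$\mathrm{Reg}_T\ge c\min\big\{T\sqrt{d/n},\ Kg\big\}.$$

*Proof.* Fix an arm $a\ge1$.

*Step 1: Three properties of the sampler.* We use only the following facts about the algorithm.

- **(P1)** For $t\ge u$, the expected number of cell pulls of $a$ in the first $t$ rounds is at most $\rho t$.
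- **(P2)** Until its $J$-th decoy reward is visible, $a$ is pulled on its own decoy with conditional probability at least $1/(4k)$ per round. Afterwards it is never pulled there. It is never pulled on another decoy.
- **(P3)** Suppose $X_t$ lies in a cell on which all $k$ bits are zero and from which $a$ has no visible reward. Then $a$ is pulled with conditional probability at least $\rho/2$.

For (P1), the pairs $(X_s,A_s)$ and $(X_s,A^*(X_s))$ have the same law. Each round is therefore a cell pull of $a$ with probability at most $\rho/2$. Property (P2) follows from the definition of a timer. For (P3), the sampled bit of $a$ is one and all other sampled bits are zero with probability at least $\rho(1-\rho)^{k-1}\ge\rho/2$.

*Step 2: Few cells are visible.* We claim that, with probability at least $5/256$, arm $a$ has at most $3w$ visible cell rewards in round $t$. We prove this for $t\le u$, and also for $u<t\le g/(256\rho)$ under the hypotheses of (b).

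By (P1), (4) and Markov's inequality, the probability of more than $w$ cell pulls in the first $u$ rounds is at most $1/256$. This proves the claim for $t\le u$.

For larger $t$, let $\sigma$ count the rounds that begin with the $J$-th decoy reward not yet visible and with fewer than $n$ decoy pulls of $a$. These rounds form an initial segment and contain at most $n$ decoy pulls of $a$. By (P2), $\mathbb E\sigma\le4kn=u/256$. Consider the events:

1. $J$ lies in the window of (5) or (6), according to the timer.
2. Arm $a$ makes at most $w$ cell pulls in the first $u$ rounds.
3. $\sigma\le u$.
4. Arm $a$ makes fewer than $g$ cell pulls in the first $t$ rounds.

The first has probability at least $8/256$. By Markov's inequality, each of the others fails with probability at most $1/256$. So all four hold with probability at least $5/256$. Suppose they do.

Since $J\le n$, the $J$-th decoy pull occurs by round $\sigma$. It is the arm's $i$-th pull overall for some $i$ with $J\le i\le J+w\le n$. Let $y\le n$ be the first grid point at or after $i$.

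At the end of round $\sigma$, either this reward has become visible or the arm has made $n$ decoy pulls. In both cases $N_a(\sigma)\ge y$. Thus the first $y$ pulls include at most $w$ cell pulls. By (P2), all later pulls are cell pulls, so $N_a(t)<y+g$.

With the coarse timer, $y\in(n/4,n]$, so the snapshot in round $t$ still has size $y$. With the fine timer, $N_a(t)<n+g$, so the snapshot has size at most $n\le y+2w$. In either case it contains at most $3w$ cell rewards.

*Step 3: Counting mistakes.* Take any round covered by Step 2. The context $X_t$ is independent of the past and of the bits. So the hypothesis of (P3) holds with probability at least
$$\frac12\left(\frac5{256}-\frac{3w}M-k\rho\right)\ge\frac1{128}.$$
Pulling $a$ then costs $1/2$. Summing over $a$, the regret of this round is at least $k\rho/512$.

Summing over $t\le\min(T,u)$ and using (4) gives (a). In (b), the number of covered rounds up to $T$ is
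$$\min\big\{T,\ \max(u,\lfloor g/(256\rho)\rfloor)\big\}\ge\min\{T,\ g/(512\rho)\},$$
which gives the second bound. ∎

### A.3 Proof of Theorem 1

Put $n_*=(dT^2/K^2)^{1/(2\beta+1)}$. The claimed rate is $\sqrt{KdT}+Kn_*^\beta$, and $T\sqrt{d/n_*}=Kn_*^\beta$. Since $T\ge Kd$ and $\beta\le1$, we have $d\le n_*\le T^3$.

**Part 1: Upper bound.** Apply Lemma 5 with $q_s=\hat p_s=p_s$ and $\kappa=1$. Its last term equals $\mathbb P(A_t\in S_{v,t})$. By (3) and concavity, for $1\le v<v'\le T$,
$$\sum_{v<t\le v'}r(p_t)\le(v'-v)\sqrt{Kd/v}+LK^{1-\beta}v^\beta.$$

Take $U\in[1,T]$, and let $V$ be the largest power of two not exceeding $U$. Apply the last display to the intervals $(1,2],(2,4],\dots,(V/2,V]$ and $(V,T]$. Round $1$ costs at most one. Summing the geometric series and using $\sqrt U\le T/\sqrt U$ gives
$$\mathrm{Reg}_T\le C\big(T\sqrt{Kd/U}+K^{1-\beta}U^\beta\big).\tag{8}$$
This inequality uses neither $T\ge Kd$ nor the lower bound on the gaps. The choice $U=\min(T,Kn_*)$ proves the upper bound.

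**Part 2: Lower bound.** Use coarse timers. Proposition 6(a) with $n=\lceil2^{12}T/K\rceil$ gives a prior with regret at least $c\sqrt{KdT}$.

Next let $n$ be the first grid point at or after $2^{12}n_*$. Regularity gives $n\le2^{12}(1+L)n_*$, and the hypothesis of Proposition 6(b) holds with $g=(n/4)^\beta/L$. This gives a prior with regret at least $cKn_*^\beta$.

Both priors have $\mathcal E_T\le d$, and by (7) both have entropy $O(d\log T)$. For $\beta=1$, the term $Kn_*=(Kd)^{1/3}T^{2/3}$ dominates because $T\ge Kd$. ∎

### A.4 Proof of Theorem 2

Take $K=d=2$. For $i\ge1$, let $n_i$ be the first grid point at or after $2^{12+i}$, so that $n_i\asymp2^i$. Take the coarse prior with $n=n_i$, and write $\rho_i,u_i$ for its parameters. Transform its rewards by
$$R\mapsto\tfrac12+\alpha_i\big(R-\tfrac12\big),\qquad\alpha_i=\frac{i+1}{2i}\in(\tfrac12,1].$$
This preserves the ordering of the arms and reduces each regret by at most half. The possible rewards of arm $1$ become $1/2\pm\alpha_i/2$ and $1/2+\alpha_i/(4n_i)$. These sets are disjoint for different $i$, so any one reward identifies $i$.

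Draw $I$ with $\mathbb P(I=i)\propto i^{-3}$, and use the $I$-th prior. Arm $0$ is deterministic, so the mixture is a product prior. By (7), its entropy is at most $\mathrm{Ent}(I)+C\,\mathbb EI<\infty$.

We check (P1)–(P3) conditionally on $I=i$, for large $i$. Before arm $1$ has $t_0$ pulls, it is chosen with probability $1/2$ on the decoy and with probability $\mathbb E\rho_I\ge\rho_i$ on each cell. Afterwards $I$ is known, and the sampler is the one for the $i$-th prior. This gives (P2) and (P3).

The event $\{I=i,\ N_1(s-1)\ge t_0\}$ belongs to $\mathcal G_s$. On this event, $(X_s,A_s)$ and $(X_s,A^*(X_s))$ therefore have the same law. So the expected number of cell pulls in $t$ rounds, given $I=i$, is at most $t_0+\rho_it/2$. Since $\rho_iu_i\to\infty$, this gives (P1) for large $i$.

Steps 2 and 3 of Proposition 6 now apply with $g=n_i/(4L)$. As regret is nonnegative for every value of $I$,
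$$\mathrm{Reg}_T\ge c\,i^{-3}\min\{T/\sqrt{n_i},\ n_i\}$$
for all $T$ and all large $i$. Choose $i=\lceil\frac23\log_2T\rceil$. ∎

### A.5 Proof of Theorem 3

If the gaps are $O(\sqrt{t_j})$, then (8) holds with $\beta=1/2$ and a suitable $L$. Taking $U=T$ gives the first statement.

For the converse, let $K=2$, let $n$ be a large grid point, and let $g$ be the gap after it. Use fine timers and the horizon $T=\lceil g\sqrt{n/d}\,\rceil\le2g\sqrt{n/d}$. Proposition 6(b) gives $\mathrm{Reg}_T\ge cg$.

With $d=2$, the first statement implies $g^2\le CT\le Cg\sqrt n$. Hence $g=O(\sqrt n)$.

For the final assertion, take $d=\sqrt n$. By (7), $\gamma_T\le C\sqrt n\log n$. The assumed bound implies
$$g^2\le CT\sqrt n\log n\le Cg\,n^{3/4}\log n,$$
so $g=O(n^{3/4}\log n)$. ∎

### A.6 Proof of Theorem 4

*Step 1: Pull counts keep growing.* Let
$$\Lambda_a(t)=\sum_{s\le t}\int q_s(a\mid x)\,\mu(dx)$$
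be the sum of the conditional probabilities of pulling $a$. By (2) and the inequality $1+x/4\ge(1+x)^{1/4}$, for $t\ge2$,
$$\Lambda_a(t)\ge\Big(1+\frac1{4(t-1)}\Big)\Lambda_a(t-1)\ge\Big(\frac t{t-1}\Big)^{1/4}\Lambda_a(t-1).$$
Put $B=8(1+L)$ and $D=\lceil B^4\rceil$. Then $\Lambda_a(Dv)\ge B\Lambda_a(v)$ for every $v\ge1$.

For $x\in[0,1]$ we have $1+(e-1)x\le e^{2x}$ and $1-(1-e^{-1})x\le e^{-x/2}$. Hence $\exp(N_a-2\Lambda_a)$ and $\exp(\Lambda_a/2-N_a)$ are supermartingales starting at one. Define
$$Y_a=\sup_{t\ge0}\big(N_a(t)-2\Lambda_a(t)\big),\qquad Y_a'=\sup_{t\ge0}\big(\Lambda_a(t)-2N_a(t)\big).$$
Both are nonnegative. The maximal inequality for nonnegative supermartingales gives $\mathbb P(Y_a>x)\le e^{-x}$ and $\mathbb P(Y_a'>x)\le e^{-x/2}$. So $\mathbb E(Y_a+Y_a')\le3$.

*Step 2: Overdue arms are rarely pulled.* Suppose $a\in S_{v,t}$ for some $t>Dv$. By (3), $N_a(Dv)\le(1+L)N_a(v)$. Therefore
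$$N_a(v)\le Y_a+\frac2B\Lambda_a(Dv)\le Y_a+\frac2B\big(Y_a'+2(1+L)N_a(v)\big)\le Y_a+Y_a'+\frac12N_a(v).$$
It follows that $N_a(v)\le2(Y_a+Y_a')$. Applying (3) again and summing over arms,
$$\sum_{t>Dv}\mathbb P(A_t\in S_{v,t})\le6LK.\tag{9}$$

*Step 3: Regret of the current snapshots.* Lemma 5 applies with $\kappa=3/4$. We also have
$$r(\hat p_t)\le r(p_t)+\varepsilon_t,\qquad\mathbb E\,p_t(S_{v,t}\mid X)\le\tfrac43\,\mathbb P(A_t\in S_{v,t})+\varepsilon_t.$$
Let $I_v$ be the set of rounds in $(Dv,2Dv]$ that are at most $T$. With (9), these bounds give
$$\sum_{t\in I_v}\big(r(\hat p_t)-2\varepsilon_t\big)^+\le D\sqrt{\tfrac43Kdv}+D\sum_{s\le v}\varepsilon_s+8LK.\tag{10}$$

*Step 4: The cost of replay.* The map $q\mapsto r(q)$ is affine, so (2) gives
$$\mathrm{Reg}_t=\Big(1+\frac1{4(t-1)}\Big)\mathrm{Reg}_{t-1}+\frac34\,r(\hat p_t)\qquad(t\ge2).$$
Since $\prod_{i=t}^{T-1}(1+\frac1{4i})\le2(T/t)^{1/4}$, it follows that
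$$\mathrm{Reg}_T\le2\sum_{t\le T}(T/t)^{1/4}\,r(\hat p_t).$$

The first $D$ rounds contribute at most $2DT^{1/4}$. The remaining rounds are covered by the sets $I_v$, where $v\le T$ runs over powers of two. On $I_v$ the weight $(T/t)^{1/4}$ is at most $(T/v)^{1/4}$. Over these $v$,
$$\sum_v(T/v)^{1/4}\sqrt v\le C\sqrt T,\qquad\sum_{v\ge s}(T/v)^{1/4}\le C(T/s)^{1/4}.$$
Substituting (10) gives
$$\mathrm{Reg}_T\le C_L\Big(\sqrt{KdT}+KT^{1/4}+\sum_{t\le T}(T/t)^{1/4}\varepsilon_t\Big).$$
Finally, $KT^{1/4}\le\sqrt{KdT}$ because $d\ge K$. ∎
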